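\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title[]{A Sharp Exponential Threshold for Steinerberger's Gradient Flow from Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Star discrepancy, gradient flow, curse of dimensionality, random energy model.}
\subjclass[2020]{11K38, 60F10, 82B44.}

\begin{abstract}
Let $X$ consist of $N$ independent uniform points in $\T^d$, and let $Y$ be the limit of $X$ under the gradient flow of the energy
$$E(X)=\sum_{m\neq n}\prod_{i=1}^d\left(1-\log\left(2\sin(\pi|x_{m,i}-x_{n,i}|)\right)\right),$$
which Steinerberger proposed as a way of lowering discrepancy. Suppose that $d\to\infty$ and $N=e^{(\kappa+o(1))d}$ with $\kappa>0$ fixed, so that the star discrepancy of $X$ is exponentially small. We find an explicit constant $\kappa^*\approx0.155$ such that the star discrepancy of $Y$ tends to $1$ in probability if $\kappa<\kappa^*$, and remains exponentially small if $\kappa>\kappa^*$. If one point of $X$ is replaced by a near copy of another, the discrepancy of $Y$ tends to $1$ throughout the range $2\le N\le(\frac15\log d)^{d/2}$.
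\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.} Steinerberger \cite{st} suggested that a set $X=\{x_1,\dots,x_N\}$ in $\T^d\cong[0,1)^d$ can be made more regular by running gradient descent on
$$E(X)=\sum_{m\ne n}\prod_{i=1}^d g(|x_{m,i}-x_{n,i}|),\qquad g(x)=1-\log(2\sin(\pi x)).$$
Regularity is measured by the star discrepancy
$$D_N^*(X)=\sup_{v\in[0,1]^d}\left|\frac{\#\{n: x_{n,i}\le v_i\mbox{ for all }i\}}{N}-v_1\cdots v_d\right|\le 1.$$
The functional is derived from the Erd\H{o}s--Tur\'an--Koksma inequality. It lowers the discrepancy in every example reported in \cite{st}, including a random set. These examples are in dimensions 2 and 3.

\subsection{The problem.} The open problem in \cite[\S1.2]{st} asks, among other things, what can be proved about flows of this kind and how they depend on the dimension. Random points are the natural test. For $N\ge d$, their discrepancy is of order $\sqrt{d/N}$ with high probability, by results of Heinrich, Novak, Wasilkowski \& Wo\'zniakowski \cite{hnww} and Doerr \cite{doerr}. One would hope that the flow, even if it does not improve such a set, does it little harm.

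We show that this can fail even when $N$ is exponentially large. For $N=e^{\kappa d}$ with $0<\kappa<\kappa^*$, the flow turns discrepancy $N^{-1/2+o(1)}$ into discrepancy $1-o(1)$. The constant $\kappa^*$ is explicit and cannot be increased. The transition takes place at roughly $1.17^d$ points.

\subsection{Related results.} Cl\'ement, Doerr \& Paquete \cite{cdp} tested the flow numerically beyond dimension 3 and observed that it can worsen sets already optimized by subset selection. Hinrichs \& Oettershagen \cite{ho} studied the periodic $L^2$-discrepancy by splitting configuration space into cells on which it is convex. Bilyk, Nagel \& Ruohoniemi \cite{bnr} treated general products of decreasing log-convex factors and showed that lattices are local minimizers. We use this convexity in \S2.1.

Other substitutes for the star discrepancy are known to misbehave in high dimensions. Examples are the anchored $L^2$-discrepancy (Matou\v{s}ek \cite{mat}) and, numerically, the maximum projection criterion \cite{vm}. Those effects come from the corners of the cube. Our setting is translation invariant, and each individual point remains exactly uniformly distributed under the flow. The value of our threshold is instead that of the freezing transition in Derrida's random energy model \cite{der}, see also \cite{bbm}. That transition concerns the energy of the initial set, and our task is to determine its effect on the geometry of the final set. We know of no earlier rigorous result on the discrepancy produced by this flow as $d\to\infty$.

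\subsection{Outline of the paper.} \S2 describes the flow and states the results. \S3 is an informal account of the mechanism. The lower bound for random points is proved in \S4, and the remaining statements in \S5. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ for $A\lesssim B\lesssim A$. Constants may depend on $\kappa$, the dimension is always assumed to be large, and `with high probability' means with probability tending to 1 as $d\to\infty$.

\section{The flow in high dimensions}

\subsection{The flow.} We regard $g$ and $\ell=\log g$ as even 1-periodic functions. We have $\int_0^1g=1$ and
$$\ell'(x)=-\frac{\pi\cot(\pi x)}{g(x)},\qquad \ell''(x)=\frac{\pi^2\,(g(x)-\cos^2(\pi x))}{g(x)^2\sin^2(\pi x)}.$$
The numerator of $\ell''$ is positive, as noted in \cite[\S4.1]{st}. Indeed, $v^2-\log(2v)\ge(1-\log2)/2$ for $v>0$, so that $g(x)-\cos^2(\pi x)\sim g(x)$. Thus there is $0<c_0\le1/2$ such that, for $0<x\le1/2$,
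\begin{equation}\label{eq:g}
g(x)\sim\log\frac1x,\qquad 0\le-\ell'(x)\le\frac1{xg(x)},\qquad \ell''(x)\sim\frac1{x^2g(x)},\qquad \ell''\ge c_0\,g\,(\ell')^2 .
\end{equation}
For $x\le1/4$ we also have $-\ell'(x)\sim1/(xg(x))$.

Suppose that no two points of $X$ share a coordinate, and lift $X$ to $\mathbb{R}^{Nd}$. The \emph{cell} of $X$ consists of the configurations that can be reached without two points ever sharing a coordinate modulo 1. It is open and convex. For a pair $p=\{m,n\}$, let $I_{p,i}$ be the shorter arc between $x_{m,i}$ and $x_{n,i}$, and let $a_{p,i}$ be its length. In a configuration $S$ of the cell, the corresponding arc has a length $s_{p,i}\in(0,1)$ that is an affine function of $S$. Therefore
$$Z_p(S)=\sum_{i=1}^d\ell(s_{p,i})\qquad\mbox{and}\qquad E(S)=2\sum_pe^{Z_p(S)}$$
are convex on the cell.

The flow $\dot X=-\nabla E(X)$ preserves the center of mass. The part of the cell with a given center of mass is bounded, and $E$ is strictly convex there and blows up at the boundary. Hence the flow converges to the unique minimizer in this part. We call this limit $Y$ and denote its arc lengths by $b_{p,i}$. The map $X\mapsto Y$ commutes with translations.

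Every $S$ in the cell satisfies $s_{p,i}=\sigma_i(I_{p,i})$ for some probability measures $\sigma_1,\dots,\sigma_d$ on $\T$. Conversely, probability measures $\sigma_i\ge\frac12dx$ without atoms at the $x_{n,i}$ define in this way a configuration in the cell, unique up to translation.

\subsection{Random points.} Put
$$h=\int_0^1g(x)\log g(x)\,dx>0\qquad\mbox{and}\qquad\kappa^*=\frac h2 .$$
Numerical integration gives $\kappa^*\approx0.155$.

\begin{thm}\label{thm:main}
Let $d\to\infty$ and $(\log N)/d\to\kappa$. Let $X$ consist of $N$ independent uniform points in $\T^d$, and let $Y$ be its limit under the gradient flow of $E$.
\begin{enumerate}
\item If $0<\kappa<\kappa^*$, then $D_N^*(Y)\to1$ in probability.
\item If $\kappa^*<\kappa\le\infty$, then $D_N^*(Y)\le N^{-c}$ with high probability, for some $c=c(\kappa)>0$.
\end{enumerate}
\end{thm}

All cyclic orderings of the coordinates of $X$ are equally likely, and each choice of orderings contains one local minimum of $E$ up to translation. So $Y$ is a uniformly chosen local minimum, translated at random. In this sense, for $0<\kappa<\kappa^*$, almost all local minima have asymptotically the largest possible discrepancy. The theorem says nothing about global minimizers or about stopping the flow early, and we claim no rate in (1).

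\subsection{A repeated point.} A much simpler argument shows that changing one point produces the same failure in a far larger range, which includes polynomially many points.

\begin{thm}\label{thm:twin}
Let $d\to\infty$ and $2\le N\le(\frac15\log d)^{d/2}$. Let $x_1,\dots,x_{N-1}$ be independent and uniform in $\T^d$, and let $x_N=x_1+(\varepsilon,\dots,\varepsilon)$ with $\varepsilon=1/(Nd^2)$. Then the limit $Y$ of this set under the gradient flow satisfies $D^*_N(Y)\to1$ in probability.
\end{thm}

The initial set still has discrepancy $\lesssim\sqrt{d/N}$ with high probability.

\section{Heuristic Derivation of the Threshold}

This section is motivation only and is not used in the proofs.

\subsection{Freezing.} The energy of a random set is a sum of about $N^2$ terms $e^{Z_p}$. Its expectation comes from pairs whose coordinate differences look like samples from the density $g$, and such pairs have probability about $e^{-hd}$. If $N^2\gg e^{hd}$, there are exponentially many of them and their forces average out. If $N^2\ll e^{hd}$, there are none. The energy is then carried by a few extreme pairs, whose differences look like samples from a density proportional to $g^t$ for some $t<1$.

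\subsection{The size of the holes.} Let $L=\log d$. The flow relieves an extreme pair by stretching its short arcs. The pair has about $d\gamma L^t$ arcs shorter than $\gamma$, and doubling one of them lowers $Z_p$ by about $1/L$. A gain of order 1 thus requires $\gamma=L^{1-t}/d$. There is room to do this for $K$ pairs at once if $K\gamma^2L^t\sim1$. We therefore expect the final energy to be shared by $K=d^2L^{t-2}$ pairs, and every coordinate to be full of nearly empty holes of length $\gamma$. A box can use one hole from each coordinate, and $d\gamma=L^{1-t}$ tends to infinity precisely because $t<1$.

\section{Proof of the Lower Bound}

\subsection{An identity.} Let $W_p=e^{Z_p(Y)}/\sum_qe^{Z_q(Y)}$ be the share of the final energy carried by $p$, and let
$$B(s,b)=\ell(s)-\ell(b)-\ell'(b)(s-b)=\int_b^s(s-v)\,\ell''(v)\,dv\ge0$$
be the Bregman divergence of $\ell$. For any $S$ in the cell, the derivative of $E$ at $Y$ in the direction $S-Y$ vanishes. This says that $\sum_{p,i}W_p\,\ell'(b_{p,i})(s_{p,i}-b_{p,i})=0$, or
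\begin{equation}\label{eq:id}
\sum_{p,i}W_p\,B(s_{p,i},b_{p,i})=\sum_pW_p\left(Z_p(S)-Z_p(Y)\right).
\end{equation}
We will bound the energy of $Y$ from below and construct configurations $S$ for which the right-hand side is bounded. Since $B(s,b)$ is large for $b\ll s$, this will force $Y$ to stretch many of the arcs that $S$ stretches.

\subsection{From holes to discrepancy.} As in \cite{doerr}, we build a box by removing a thin slab in each of many coordinates.

\begin{lem}\label{lem:holes}
Let $\omega\ge1\ge\eta>0$, and let $Y\subset\T^d$ have $N$ points. Suppose that for each $i$ we are given a family of disjoint arcs of length $\eta$, each containing the $i$-th coordinate of at most $\eta N/\omega^2$ points. Suppose the total number $n$ of arcs satisfies $n\eta^2\ge12\omega$. Then, for $v$ uniform in $\T^d$,
$$\PP\left(D_N^*(Y+v)\ge1-4/\omega\right)\ge1-8/(n\eta^2).$$
\end{lem}

\begin{proof}
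Call a coordinate good if, after the translation, the point $0\equiv1$ lies in the right half of one of its arcs. These events are independent and their probabilities add up to $n\eta/2\ge6\omega/\eta$. Let $m=\lceil2\omega/\eta\rceil\le3\omega/\eta$. By Chebyshev's inequality, there are at least $m$ good coordinates except with probability at most $8/(n\eta)$. Take the box with side $[0,1-\eta/2]$ in $m$ good coordinates and $[0,1]$ in the others. Its volume is at most $e^{-\omega}\le1/\omega$, and it misses at most $m\eta N/\omega^2\le3N/\omega$ points.
\end{proof}

\subsection{The extreme pairs.} For the rest of \S4 we assume $0<\kappa<\kappa^*$. Let $\Lambda(t)=\log\int_0^1g^t$. The function $t\Lambda'(t)-\Lambda(t)$ increases strictly from $0$ to $h$ on $[0,1]$. We can therefore define $t$ by
$$\log\binom N2=d\,(t\Lambda'(t)-\Lambda(t)),$$
and $t$ stays in a compact subset of $(0,1)$. We set
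$$L=\log d,\qquad\gamma=\frac{L^{1-t}}d,\qquad K=d^2L^{t-2},\qquad\mbox{so that}\qquad d\gamma L^t=L,\quad\frac d\gamma=KL.$$
The \emph{height} of a pair is
$$u_p=Z_p(X)-z,\qquad\mbox{where}\quad z=d\Lambda'(t)-t^{-1}\log(K\sqrt d),$$
and we write $\Q_j=\{p:u_p\ge j\}$.

Let $\PP_p$ be the probability measure with density $e^{tZ_p(X)-d\Lambda(t)}$. Under $\PP_p$, the arcs $I_{p,1},\dots,I_{p,d}$ are independent of each other and of the other $N-2$ points. Their lengths have density proportional to $g^t$ on $(0,1/2]$, and given the lengths they are uniformly placed. By the choice of $t$ and $z$, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:tilt}
\binom N2\PP(\mathcal A)=K\sqrt d\;\EE_p\left[e^{-tu_p}1_{\mathcal A}\right].
\end{equation}
Under $\PP_p$, the variable $Z_p(X)$ is a sum of $d$ independent, identically distributed terms with variance $\sim1$ and bounded third moment. Its mean is $z+O(L)$. The Berry--Esseen theorem gives, for all real $j$ and a large constant $C$,
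\begin{equation}\label{eq:be}
\PP_p(j\le u_p\le j+1)\lesssim d^{-1/2}\qquad\mbox{and}\qquad\PP_p(0\le u_p\le C)\gtrsim d^{-1/2}.
\end{equation}

\begin{lem}\label{lem:pairs}
The following statements hold with high probability.
\begin{enumerate}
\item[(a)] $|\Q_0|\sim K$, and $|\Q_{-j}|\lesssim Ke^{tj}$, $|\Q_j|\lesssim Ke^{-tj/3}$ for all integers $j\ge0$.
\item[(b)] The pairs with $u_p\ge-d/\sqrt L$ are pairwise disjoint.
\item[(c)] Every pair with $u_p\ge-L$ satisfies
$$\#\{i:a_{p,i}\le x\}\lesssim Lx/\gamma\quad\mbox{for all }x\ge\gamma,\qquad\sum_i\log_+(\gamma/a_{p,i})\lesssim L.$$
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:tilt} and \eqref{eq:be}, $\EE|\Q_j|\lesssim Ke^{-tj}$ for all real $j$, and $\EE|\Q_0|\sim K$. The difference vectors of two distinct pairs are independent, even if the pairs share a point. So the variance of $|\Q_j|$ is at most its mean, and by Chebyshev's inequality (a) fails with probability $\lesssim K^{-1}\sum_{j\ge0}e^{-tj/3}$. By the same independence, (b) fails with probability $\lesssim N^3(Ke^{d/\sqrt L}/N^2)^2$. This tends to 0 since $\kappa>0$.

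For (c) it suffices to consider $O(L)$ dyadic values of $x\ge\gamma$. We have
$$\int_0^xg^t\lesssim xL^t\qquad\mbox{and}\qquad\int_0^\gamma\sqrt{\gamma/a}\;g(a)^t\,da\lesssim\gamma L^t.$$
Hence $\EE_p\exp(\#\{i:a_{p,i}\le x\})\le e^{CLx/\gamma}$ and $\EE_p\exp(\frac12\sum_i\log_+(\gamma/a_{p,i}))\le e^{CL}$. With suitable constants, each bound in (c) thus fails with $\PP_p$-probability at most $d^{-5}$. By \eqref{eq:tilt}, the expected number of exceptional pairs is $\lesssim K\sqrt d\,e^{tL}Ld^{-5}\to0$.
\end{proof}

\subsection{A lower bound on the energy.} We first bound how much a single measure can favor many random arcs. The discretization in the proof is a variant of Maurey's empirical method \cite{pis}. What matters is that the exponent is smaller than $1/2$.

\begin{lem}\label{lem:arcs}
Let $0<x\le1$. Let $I_1,\dots,I_n\subset\T$ be independent, uniformly placed arcs of lengths $a_j\in[x/2,x]$, and let $0\le\beta_j\le1/2$. Then, with the supremum taken over all probability measures,
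$$\EE\sup_\sigma\sum_{j=1}^n\log\left(1+\beta_j\left(\frac{\sigma(I_j)}{a_j}-1\right)\right)\lesssim\frac{(1+nx)^{2/5}}x.$$
\end{lem}

\begin{proof}
We may assume $n\ge1$. The function $f_j(y)=\log(1+\beta_j(y/a_j-1))$ is nondecreasing on $[0,\infty)$, and $|f_j''|\le4/x^2$. Given $\sigma$ and an integer $M$, let $\sigma'$ put mass $1/M$ at each of the quantiles of $\sigma$ of order $(m+V)/M$, $0\le m<M$, where $V$ is uniform in $[0,1]$. For every arc $I$, the difference $\sigma'(I)-\sigma(I)$ has mean zero and modulus at most $1/M$. By Taylor's formula, some value of $V$ gives
$$\sum_jf_j(\sigma(I_j))\le\sum_jf_j(\sigma'(I_j))+\frac{2n}{(Mx)^2}.$$
Move each atom of $\sigma'$ to the nearest multiple of $1/n$ and call the result $\nu$. Then $\sigma'(I_j)\le\nu(I_j^+)$, where $I_j^+$ is $I_j$ extended by $1/(2n)$ at both ends. There are at most $\binom{n+M}M\le(e+en/M)^M$ possible measures $\nu$. For each of them, $\EE\,\nu(I_j^+)\le a_j+1/n$, and so
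$$\EE\exp\sum_jf_j(\nu(I_j^+))\le\left(1+\frac1{nx}\right)^n\le e^{1/x}.$$
Since $\EE\max_\nu F_\nu\le\log\sum_\nu\EE e^{F_\nu}$ for any random variables $F_\nu$, the expectation in the lemma is at most
$$\frac{2n}{(Mx)^2}+\frac1x+M\log\left(e+\frac{en}M\right).$$
We finish by taking $M=\lceil(1+nx)^{1/3}/x\rceil$.
\end{proof}

\begin{lem}\label{lem:lower}
For every fixed $A\ge1$, with probability at least $1-C/A-o(1)$,
$$\log\sum_pe^{Z_p(Y)}\ge z+\log K-A.$$
\end{lem}

\begin{proof}
The function $\bar\ell(y)=\ell(\min(y,1/2))$ is nonincreasing, and $\bar\ell\le\ell$ on $(0,1)$. We keep only the pairs in $\Q_0$ and apply Jensen's inequality. This bounds the left-hand side from below by $z+\log|\Q_0|-G/|\Q_0|$, where
$$G=\sum_{i=1}^d\sup_\sigma\sum_{p\in\Q_0}\left(\ell(a_{p,i})-\bar\ell(\sigma(I_{p,i}))\right)\ge0.$$
By Markov's inequality, it suffices to show that $G$ has expectation $\lesssim K$ on the event of Lemma \ref{lem:pairs}.

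Fix a family $Q$ of $\sim K$ disjoint pairs. Condition on their difference vectors and on all points not covered by $Q$. We may assume that these data are compatible with $\Q_0=Q$ and that the pairs of $Q$ satisfy the bounds in Lemma \ref{lem:pairs}(c). The arcs $I_{p,i}$, $p\in Q$, are now independent and uniformly placed. At most $2|Q|N$ pairs have undetermined height, and each of them has a uniform difference vector. So the event $\Q_0=Q$ has conditional probability $1-O(K^2/N)\ge1/2$, and conditioning on it at most doubles the expectation of a nonnegative variable. We may therefore estimate $G$ for independent, uniformly placed arcs.

Enlarge every arc of length $a<\gamma$ concentrically to length $\gamma$. Since $\ell(a)-\ell(\gamma)\lesssim L^{-1}\log(\gamma/a)$, Lemma \ref{lem:pairs}(c) shows that this lowers $G$ by at most $O(K)$. For $k\ge0$ with $x=2^k\gamma<1$, let $n_{i,k}$ be the number of arcs in coordinate $i$ whose length is now in $(x/2,x]$. We take the supremum over $\sigma$ separately for each such class. Lemma \ref{lem:pairs}(c) and concavity give
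\begin{equation}\label{eq:classes}
\sum_in_{i,k}\,x\lesssim KL\gamma\,4^k=d\,4^k,\qquad\sum_i\frac{(1+n_{i,k}\,x)^{2/5}}x\lesssim KL\,2^{-k/5}.
\end{equation}
Let $y_0\le1/2$ and $\lambda=c_0g(y_0)$. By \eqref{eq:g}, $e^{-\lambda\ell}$ is concave on $(0,y_0]$ and lies below its tangents. For $a,y\le y_0$ this means
\begin{equation}\label{eq:tangent}
\ell(a)-\bar\ell(y)\le\frac1\lambda\log\left(1+\beta\left(\frac ya-1\right)\right),\qquad\beta=\lambda a|\ell'(a)|\le\frac12 .
\end{equation}

If $2^k>L^5$, we take $y_0=1/2$. Then \eqref{eq:tangent} holds for all $y$ by monotonicity. By Lemma \ref{lem:arcs} and \eqref{eq:classes}, these classes contribute $\lesssim\sum_{2^k>L^5}KL2^{-k/5}\lesssim K$ to $\EE\,G$.

If $2^k\le L^5$, we take $y_0=d^{-1/2}$, so that $\lambda\sim L$. The right-hand sides of \eqref{eq:tangent} then contribute $\lesssim\sum_kK2^{-k/5}\lesssim K$. It remains to account for arcs with $\sigma(I)>d^{-1/2}$. For these, the right-hand side of \eqref{eq:tangent} is nonnegative and the left-hand side is $O(L)$. A class contains at most $\Omega\sqrt d$ of them, where $\Omega$ is the largest number of its arcs having a common point. The Chernoff bound and a union bound over $O(1/x)$ intervals give $\EE\,\Omega\lesssim n_{i,k}x+L$. By \eqref{eq:classes}, all such arcs together contribute $O(d^{3/2}L^{11})=o(K)$.
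\end{proof}

\subsection{Opening short arcs.} Given an integer $j$ and $r>0$, we define a configuration $S(j,r)$ in the cell. Let $\delta=1/\lceil1/(r\gamma)\rceil$ and cut each coordinate circle into \emph{blocks} of length $\delta$. A block in coordinate $i$ is \emph{marked} if it contains an arc $I_{p,i}$ with $p\in\Q_j$ and $a_{p,i}\le\delta/4$. The shortest such arc in the block is called \emph{opened}. On unmarked blocks, $\sigma_i$ is Lebesgue measure. On a marked block, $\sigma_i$ is half of Lebesgue measure plus an atom of mass $\delta/2$ at the midpoint of the opened arc.

On the event of Lemma \ref{lem:pairs}, and for $j\ge-L$, the proportion $\theta$ of marked blocks among all $d/\delta$ blocks satisfies
$$\theta\lesssim\frac\delta d\,|\Q_j|\,L(1+r)\le r(1+r)\frac{|\Q_j|}K.$$
We use two choices of parameters.
\begin{enumerate}
\item[(I)] $j_0\le j\le j_1$ and $r=j^4$. Here $j_0\ge2$ is a large constant, and $j_1\sim L$ is so large that Lemma \ref{lem:pairs}(a) forces $\Q_{j_1}=\emptyset$.
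\item[(II)] $j=-U$ for a fixed positive integer $U$, and $r=r(U)$ is a small constant.
\end{enumerate}
In both cases $\delta\sim r\gamma\lesssim L^5/d$, and by Lemma \ref{lem:pairs}(a) we can arrange that
\begin{equation}\label{eq:theta}
\theta\le\frac1{4(1+r)}.
\end{equation}

\begin{lem}\label{lem:open}
With high probability, the following holds for all these configurations $S=S(j,r)$.
\begin{enumerate}
\item[(a)] Every pair satisfies $Z_p(S)-Z_p(X)\le C+C|u_p|/\sqrt L$.
\item[(b)] In case (I), this bound improves by $cj^4$ for every $p\in\Q_j$.
\item[(c)] In case (II), for any fixed $k\ge2$, all but $o(K)$ of the pairs with $|u_p|\le U$ have at least $cr2^{-k}L$ opened arcs with $2^{-k-1}\delta<a_{p,i}\le2^{-k}\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
An arc of length $a$ receives a length $s$ with $s\ge a/2$ and $|s-a|\le\delta$. Considering $a\le d^{-1/2}$ and $a>d^{-1/2}$ separately, we see from \eqref{eq:g} that any such $s$ satisfies
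\begin{equation}\label{eq:crude}
\ell(s)-\ell(a)\le C/L.
\end{equation}
Summing over the coordinates proves (a) for $u_p<-d/\sqrt L$.

Now fix $p$. Let $\sigma_i'$ be the measures obtained by using only those pairs of $\Q_j$ that are disjoint from $p$, and call the blocks marked by these pairs \emph{taken}. These objects depend only on the other $N-2$ points. Define
$$\zeta_i=\begin{cases}\ell(\sigma_i'(I_{p,i}))-\ell(a_{p,i})&\mbox{if }a_{p,i}>\delta,\\ C/L&\mbox{if }a_{p,i}\le\delta\mbox{ and }I_{p,i}\mbox{ meets a taken block},\\0&\mbox{otherwise.}\end{cases}$$
Call $I_{p,i}$ \emph{free} if $a_{p,i}\le\delta/4$ and it lies in a block that is not taken.

Suppose that the event of Lemma \ref{lem:pairs} holds and $u_p\ge-d/\sqrt L$. Then all pairs of $\Q_j$ other than $p$ are disjoint from $p$, and therefore $\ell(s_{p,i})-\ell(a_{p,i})\le\zeta_i$. If $p\in\Q_j$, then every free arc is opened and satisfies
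\begin{equation}\label{eq:free}
\ell(s_{p,i})-\ell(a_{p,i})\le\ell(\delta/2)-\ell(\delta/4)\le\zeta_i-c/L.
\end{equation}

We work under $\PP_p$, conditionally on the other $N-2$ points. Let $\theta_i$ be the proportion of taken blocks in coordinate $i$. By \eqref{eq:theta}, we only need to consider the case where the average of the $\theta_i$ is at most $1/(4(1+r))$. Given the length $a>\delta$ of $I_{p,i}$, the variable $\sigma_i'(I_{p,i})-a$ has mean zero because the arc is uniformly placed. It is bounded by $\delta$. It vanishes unless an endpoint lies in a taken block, which has probability at most $2\theta_i$. By \eqref{eq:g} and \eqref{eq:crude}, the second derivative of $s\mapsto e^{L(\ell(s)-\ell(a))}$ is $\lesssim L^2/(ag(a))^2$ in the relevant range. An arc of length at most $\delta$ also meets a taken block with probability at most $2\theta_i$. Hence
$$\EE_p\,e^{L\zeta_i}\le1+C\theta_i\left(\int_0^\delta g(a)^t\,da+\delta^2L^2\int_\delta^{1/2}\frac{g(a)^{t-2}}{a^2}\,da\right)\le1+C\theta_i\,\delta L^t,$$
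where the second integral is estimated by splitting it at $\sqrt\delta$. The $\zeta_i$ are independent and $d\delta L^t\le rL$, so $\EE_p\exp(L\sum_i\zeta_i)\le d^{C}$. By \eqref{eq:tilt}, the expected number of pairs under consideration with $\sum_i\zeta_i>C'+|u_p|/L$ is at most $K\sqrt d\,d^{C-C'}$. This is at most $1/d$ for large $C'$. A union bound over the $O(L)$ configurations proves (a).

The number of free arcs is a sum of independent indicators with mean $\gtrsim d\delta L^t\sim rL$. It is less than half its mean with probability at most $e^{-crL}$. In case (I) this is at most $d^{-4}$, provided $j_0$ is large. Now \eqref{eq:tilt} and \eqref{eq:free} give (b).

For (c), we count free arcs of the required length in the first $\lceil d/2\rceil$ coordinates only. At most half of their blocks are taken, so the count has mean $\gtrsim r2^{-k}L\to\infty$. It is less than half its mean with probability $o(1)$. Conditionally on these coordinates, the Berry--Esseen theorem for the remaining ones gives $\PP_p(|u_p|\le U)\lesssim Ud^{-1/2}$. By \eqref{eq:tilt}, the expected number of exceptional pairs is $o(K)$.
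\end{proof}

\subsection{Proof of the first part of Theorem \ref{thm:main}.}

\begin{proof}
Fix $A,\omega\ge1$. We assume the conclusions of Lemmas \ref{lem:pairs}, \ref{lem:lower} and \ref{lem:open}. The last of these is used for one value of $U$ and finitely many $k$, which depend only on $\kappa,A,\omega$ and are chosen below. By \cite{hnww} we may also assume $D_N^*(X)\le N^{-1/3}$. Lemma \ref{lem:lower} says that $Z_p(Y)\ge z+\log(KW_p)-A$ for every $p$. So \eqref{eq:id} gives, for every $S$ in the cell,
\begin{equation}\label{eq:key}
0\le\sum_{p,i}W_p\,B(s_{p,i},b_{p,i})\le A+\sum_pW_p\left(Z_p(S)-z-\log(KW_p)\right).
\end{equation}

We first show that the final energy is shared by about $K$ pairs. Let $S$ be the convex combination that gives weight $j^{-2}$ to $S(j,j^4)$ for $j_0\le j\le j_1$, and the remaining weight to $X$. Put $\tau=(2+t)/3$ and $\tau'=(1+2t)/3$, so that $t<\tau'<\tau<1$. By the convexity of $Z_p$ and Lemma \ref{lem:open},
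$$Z_p(S)-z\le u_p+C+\frac{C|u_p|}{\sqrt L}-c\sum_{j_0\le j\le u_p}j^2\le C-\tau|u_p|.$$
The numbers $V_p=e^{-\tau'|u_p|}/K$ have bounded sum by Lemma \ref{lem:pairs}(a), and \eqref{eq:key} implies
$$\sum_pW_p\log\frac{W_p}{V_p}+(\tau-\tau')\sum_pW_p|u_p|\le A+C.$$
Since $W_p\log(W_p/V_p)\ge-V_p$, the negative terms have bounded sum. It follows that
\begin{equation}\label{eq:spread}
\sum_pW_p\left(|u_p|+|\log(KW_p)|\right)\le C_1A.
\end{equation}
Let $U=\lceil2C_1A\rceil$, and call $p$ \emph{active} if $|u_p|+|\log(KW_p)|\le U$. The active pairs have total weight at least $1/2$. So there are at least $e^{-U}K/2$ of them, and each has $W_p\ge e^{-U}/K$.

We now apply \eqref{eq:key} to the configuration $S=S(-U,r)$ of case (II). Lemma \ref{lem:open}(a) gives $Z_p(S)-z\le C+2|u_p|$. Together with \eqref{eq:spread} this yields
\begin{equation}\label{eq:budget}
\sum_{p,i}W_p\,B(s_{p,i},b_{p,i})\lesssim A.
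\end{equation}
Let $\mathcal I_k$ be the set of opened arcs of active pairs with $2^{-k-1}\delta<a_{p,i}\le2^{-k}\delta$. By Lemma \ref{lem:open}(c), $|\mathcal I_k|\gtrsim_A2^{-k}KL$. Put $\eta_k=2^{1-k}\omega^2\delta$, and fix $k_0=k_0(\omega)$ with $\eta_{k_0}\le\delta/8$. An opened arc has $\delta/2\le s_{p,i}\le\delta$. If $k\ge k_0$ and the final length of the arc satisfies $b_{p,i}\le\eta_k$, then
$$B(s_{p,i},b_{p,i})\ge\frac\delta4\int_{\eta_k}^{2\eta_k}\ell''(v)\,dv\gtrsim\frac\delta{\eta_kL}\sim\frac{2^k}{\omega^2L}.$$
If this happens for half of the arcs of $\mathcal I_k$, then $\mathcal I_k$ contributes $\gtrsim_A\omega^{-2}$ to \eqref{eq:budget}. This amount does not depend on $k$, and the sets $\mathcal I_k$ are disjoint. Hence there is a constant $J=J(\kappa,A,\omega)$ and some $k\in[k_0,k_0+J]$ such that half of the arcs of $\mathcal I_k$ have final length greater than $\eta=\eta_k$.

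These arcs lie in different blocks, and the flow preserves the cyclic order in each coordinate. So those belonging to the same coordinate are still disjoint in $Y$. Each contains the corresponding coordinate of at most
$$\left(2^{-k}\delta+2D_N^*(X)\right)N\le\eta N/\omega^2$$
points. We shorten them to length $\eta$. Their number $n$ satisfies
$$n\eta^2\gtrsim_{A,\omega}KL\gamma^2=L^{1-t}\to\infty.$$
Let $v$ be uniform in $\T^d$ and independent of $X$. Then $Y+v$ has the same law as $Y$, and Lemma \ref{lem:holes} gives
$$\PP\left(D_N^*(Y)\ge1-4/\omega\right)\ge1-C/A-o(1).$$
Since $A$ and $\omega$ were arbitrary, the claim follows.
\end{proof}

\section{The Remaining Proofs}

\subsection{Proof of the second part of Theorem \ref{thm:main}.}

\begin{proof}
Fix $\varepsilon>0$ with $hd\le(2-2\varepsilon)\log N$ for large $d$. The random measures
$$\mu_i=\frac1{N(N-1)}\sum_{m\ne n}e^{Z_{\{m,n\}}(X)}\,\delta_{(x_{m,i},x_{n,i})}$$
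on $\T^2$ have expectation $\mu=g(x-y)\,dx\,dy$. We claim that, for some $c_1>0$,
\begin{equation}\label{eq:lln}
\EE\left|\int f\,d(\mu_i-\mu)\right|\lesssim N^{-c_1}\|f\|_{L^2(\mu)}.
\end{equation}
Write $w=e^{Z_p(X)}$. Since $\Lambda(1+\alpha)=h\alpha+O(\alpha^2)$, a small fixed $\alpha>0$ gives
$$\EE\left[w\,1_{w>N^{2-\varepsilon}}\right]\le e^{d\Lambda(1+\alpha)}N^{-(2-\varepsilon)\alpha}\le N^{-\varepsilon\alpha/2}.$$
By Cauchy--Schwarz, the terms with $w>N^{2-\varepsilon}$ thus obey \eqref{eq:lln}. The other terms form a $U$-statistic. In its variance, couples of identical pairs contribute $\lesssim N^{-\varepsilon}\|f\|^2_{L^2(\mu)}$, couples sharing one point contribute $\lesssim N^{-1}\|f\|^2_{L^2(\mu)}$, and disjoint pairs are independent. This proves \eqref{eq:lln}.

Let $M=\lfloor N^{c_1/7}\rfloor$ and cut $\T^2$ into $M^2$ equal squares $R$. By \eqref{eq:lln} and a union bound, with high probability all $i$ and $R$ satisfy
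$$|\mu_i(R)-\mu(R)|\le M^{-4}\qquad\mbox{and}\qquad\int\ell(x-y)\,d\mu_i\le h+M^{-4}.$$
Let $\xi_i$ be the periodic piecewise linear function whose value at $x_{n,i}$ is the total displacement of that coordinate under the flow. The map $T_i(x)=x+\xi_i(x)$ is increasing, and $\xi_i$ has a zero because the center of mass is preserved. From $E(Y)\le E(X)$ and $e^v\ge1+v$ we obtain
\begin{equation}\label{eq:down}
\sum_i\int\ell(T_i(x)-T_i(y))\,d\mu_i\le\sum_i\int\ell(x-y)\,d\mu_i\le d\,(h+M^{-4}).
\end{equation}

Let $\eta=M^{-2/3}$. On $[0,\eta]$, replace $\ell$ by the quadratic polynomial with the same value and slope at $\eta$ and with second derivative $\min\ell''>0$. Do the same on $[1-\eta,1]$. The resulting periodic function $\ell_\eta\le\ell$ is uniformly convex on $(0,1)$. Its supremum and Lipschitz constant are $O(1/\eta)$, and $\int g\,\ell_\eta\ge h-C\sqrt\eta$.

The function $F(x,y)=\ell_\eta(T_i(x)-T_i(y))$ oscillates on a square $I\times I'$ by at most $C(|T_i(I)|+|T_i(I')|)/\eta$. Since $\mu$ has uniform marginals, the $\mu$-average of this bound is $O(1/(\eta M))$. Hence $\int F\,d\mu_i\ge\int F\,d\mu-CM^{-1/3}$. For fixed $v\in(0,1)$, the quantity $T_i(y+v)-T_i(y)$ lies in $(0,1)$ and has mean $v$ as $y$ runs over $\T$. Uniform convexity and $g\ge1-\log2$ now give
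$$\int\ell(T_i(x)-T_i(y))\,d\mu_i\ge h-CM^{-1/3}+c\,\|\xi_i-\bar\xi_i\|_{L^2}^2,$$
where $\bar\xi_i$ is the mean of $\xi_i$. Comparing with \eqref{eq:down}, and using that $\xi_i'\ge-1$ and that $\xi_i$ has a zero, we get
$$\|\xi_i\|_{L^\infty}^3\lesssim\|\xi_i-\bar\xi_i\|_{L^\infty}^3\lesssim\|\xi_i-\bar\xi_i\|_{L^2}^2\lesssim dM^{-1/3}.$$
So no coordinate moves by more than $\rho=Cd^{1/3}M^{-1/9}$. A point can enter or leave the box $[0,v]$ only if, for some $i$, its $i$-th coordinate is within $\rho$ of $0$ or $v_i$ on the circle. Therefore $D_N^*(Y)\lesssim d\,(\rho+D_N^*(X))$. Since $d\lesssim\log N$, and $D_N^*(X)\le N^{-1/3}$ with high probability, this is at most $N^{-c}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twin}.}

\begin{proof}
Let $q=\{1,N\}$. With probability at least $1-1/d$, no arc $I_{q,i}$ contains the $i$-th coordinate of a third point. Let $S$ be given by the measures $\sigma_i$ that consist of half of Lebesgue measure and an atom of mass $1/2$ at the midpoint of $I_{q,i}$. Then $g(s_{q,i})\le1$. Every other pair $p$ has a uniform difference vector and satisfies
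$$g(s_{p,i})\le g(a_{p,i}/2)\le g(a_{p,i})+\log2.$$
So the expectation of $E(S)$ is at most $N^2(1+\log2)^d$, and with high probability
$$e^{Z_q(Y)}\le E(Y)\le E(S)\le N^22^d.$$
Let $b$ be the average of $b_{q,1},\dots,b_{q,d}$. By the convexity of $\ell$,
$$1-\log(2\pi b)\le g(b)\le e^{Z_q(Y)/d}\le2N^{2/d}\le\tfrac25\log d,$$
so that $b\gtrsim d^{-2/5}$. The open arcs of the pair $q$ in $Y$ are empty. They contain $n=\sum_i\lfloor2b_{q,i}/b\rfloor\ge d$ disjoint open arcs of length $\eta=b/2$, and $n\eta^2\gtrsim d^{1/5}$. The law of $Y$ is translation invariant, so Lemma \ref{lem:holes}, applied with arbitrary fixed $\omega$, completes the proof.
\end{proof}

Theorem \ref{thm:main} leaves open the cases $\kappa=\kappa^*$ and $\kappa=0$. We expect that $D_N^*(Y)\to1$ for purely random points also when $\kappa=0$, in particular when $N$ is polynomial in $d$. Our proof does not give this, since it needs $t$ to stay away from $0$ in order to show that the final energy is shared by many pairs. It would also be interesting to know whether global minimizers of $E$ have small discrepancy below the threshold.

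\end{document}
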